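# The Exact Robustness Threshold of Online ADMM over Lossy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** DOT-ADMM solves online learning problems over networks with asynchronous agents, packet losses and inexact updates. The known bound on its mean tracking error is linear in the error level and in the speed of the solution. That bound requires global metric subregularity, a property that has been claimed for Huber and logistic regression. We determine which disturbances the algorithm tolerates without this hypothesis. We consider real-valued convex costs with a coercive sum that translate at bounded speed, and errors with a bounded moment of order above two. Errors and drift combine into one vector, the *load*, with weights given by an electrical flow on the network. The mean error is bounded if the load stays in a compact subset of the interior of the gradient range of the total cost. It grows linearly, at a rate that we compute, if the load is constant and outside the closure of that range. For unregularized Huber and logistic regression with a unique solution the threshold is finite, so the claimed subregularity fails. For these problems, with bounded errors and independent lossy links, the worst-case error at a fraction $\lambda$ of the threshold has order $\lambda/(1-\lambda)$. Finally, making links more reliable can lower the noise threshold by a factor proportional to the number of agents, and no larger order is possible.

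## I. Introduction

Agents that learn a common model from streaming data face two persistent disturbances: the optimal model moves, and their updates are corrupted. A robustness guarantee should say which disturbances leave the tracking error bounded, and how large the error then is.

Bastianello, Deplano, Franceschelli and Johansson [1] study this question for DOT-ADMM, a relaxed ADMM that accommodates asynchrony and packet losses. Their asymptotic bound on the mean error is $O(\nu+\sigma)$, where $\nu$ bounds the mean norm of the error on a link and $\sigma$ bounds the speed of the solution. The bound places no restriction on $\nu$ or $\sigma$. It assumes that the operator $\mathsf T$ of the algorithm is *globally metric subregular*, that is, $\operatorname{dist}(z,\operatorname{fix}\mathsf T)\le\gamma\|z-\mathsf Tz\|$ for all $z$. Propositions 3 and 4 of [1] assert this property for Huber and logistic regression.

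This paper finds the limit of such guarantees. We compute the set of disturbances that DOT-ADMM tolerates, up to its boundary, on every connected graph and for all delivery probabilities.

### A. Practical limits of online learning over networks

*1) Bounded gradients.* Huber and logistic losses exert a bounded pull toward the solution. A large enough bias in the messages, or a fast enough drift, overcomes it.

*2) Asymmetric links.* Flows around cycles can be added to the auxiliary variables of ADMM without affecting the estimates. When the two directions of a link have different delivery probabilities, these flows change how much each link's error counts. A link can even count negatively.

*3) Rare large errors.* If recovery has bounded speed, an error of size $t$ takes a time proportional to $t$ to remove. A bound on the first moment of the errors is then insufficient.

### B. Review of the state-of-the-art

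The exact algorithm with static costs converges under random losses [2]. The proof rests on random coordinate iterations and the weighted norm of [3], [4], which we also use. Errors in synchronous ADMM are studied in [5], [6]. For stochastic operators with persistent errors, [7] assumes component-wise contractivity or a bounded domain. Among recent works, [8] tracks affine fixed points under a common contraction, and [9] assumes subregularity on a set containing the iterates. These works give sufficient conditions. To our knowledge, none identifies the largest tolerable disturbance.

The closest ideas come from three other areas.

- The range of $\mathsf{Id}-\mathsf T$ determines the escape velocity of a nonexpansive iteration [10]. This range is described for Douglas–Rachford operators in [11], and [12] extends the velocity result to coordinate updates with equal probabilities.
- Boundedness of gradient flows under sufficiently small forcing is studied in [13], [14].
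- Queueing theory supplies the pattern of our results: a capacity region [15], a heavy-traffic blow-up [16], and the need for second moments [17], [18].

These results do not directly cover DOT-ADMM. It is not a gradient method, its update probabilities are unequal, and its random steps can be as large as its state.

### C. Main contributions

The following results hold for real-valued convex costs with a coercive sum, in the model of Sections II-B and III.

- We determine the stability region, up to its boundary, and the exact escape velocity outside it (Theorem 1). This gives a sharp joint threshold for $\nu$ and $\sigma$ (Corollary 1).
- For a class that contains Huber and logistic regression with a unique solution, and for bounded errors, the error at a fraction $\lambda$ of the threshold is $O(\lambda/(1-\lambda))$. With independent lossy links this order is attained (Theorem 2).
- Unequal delivery probabilities can divide the noise threshold by at most $\min\{n,\sqrt{\overline p/\underline p}\}$, where $n$ is the number of agents and $\overline p,\underline p$ are the extreme probabilities. An example attains this up to a constant (Theorem 3).
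- When the threshold is finite, no bound on a moment of the errors of order below two keeps the mean tracking error bounded (Proposition 1).

### D. Outline

Section II sets up the problem. Section III recalls the algorithm, then states, discusses and proves the results. Section IV applies them to regression, Section V solves an extremal network, and Section VI concludes. Longer arguments are in the appendices.

## II. Preliminaries and Problem Formulation

The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive constants that may change between lines and never depend on time.

### A. Preliminaries

*1) Networks and graphs.* The graph is undirected and connected, has $n\ge2$ nodes, and may have self-loops. Node $i$ has neighbors $\mathcal N_i$ and degree $\eta_i=|\mathcal N_i|$. A *link* is an ordered pair $(i,j)$ with $j\in\mathcal N_i$, and there are $\xi=\sum_i\eta_i$ links. A *circulation* is a family $(c_{ij})$ with $c_{ij}=-c_{ji}$ and $\sum_{j\in\mathcal N_i}c_{ij}=0$ for all $i$.

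*2) Convex analysis.* Let $\varphi:\mathbb R^m\to\mathbb R$ be convex, with conjugate $\varphi^*$ and recession function $\varphi^\infty(u)=\lim_{t\to\infty}\varphi(tu)/t$. Let $\mathcal K(\varphi)$ be the closure of the range of $\partial\varphi$. We use the following facts [19, §§8, 13, 14, 16, 23].

- $\mathcal K(\varphi)$ is the closure of $\operatorname{dom}\varphi^*$. It is convex, and its support function is $\varphi^\infty$.
- $\varphi(tu)\le\varphi(0)+t\varphi^\infty(u)$ for $t>0$.
- $\varphi$ is coercive, meaning that it has bounded sublevel sets, if and only if $0\in\operatorname{int}\mathcal K(\varphi)$.
- $\operatorname{dom}(\sum_i\varphi_i)^*=\sum_i\operatorname{dom}\varphi_i^*$.

*3) Operator theory.* An operator $\mathsf T=\mathsf{Id}-\mathsf S$ is $\alpha$-averaged if and only if
$$2\langle z-z',\mathsf Sz-\mathsf Sz'\rangle\ge\tfrac1\alpha\|\mathsf Sz-\mathsf Sz'\|^2\quad\text{for all }z,z'.\tag{1}$$
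In that case $\mathsf S$ is $2$-Lipschitz and maximal monotone. Hence the closure of its range is convex, and $\mathsf S^{-1}$ is bounded on compact subsets of the interior of its range [20, Ch. 21].

### B. Problem formulation

At time $k$ the agents seek a minimizer of $\sum_if_{i,k}$ over $\mathbb R^m$.

**Assumption 1.** The costs are $f_{i,k}(x)=\varphi_{i,k}(x-\theta_k)$, where $\theta_k$ is deterministic and $\|\theta_{k+1}-\theta_k\|\le\sigma$. The tuple $(\varphi_{i,k})_i$ is taken, in any deterministic order, from a finite family. Each member $(\varphi_i)_i$ of the family consists of real-valued convex functions with a coercive sum $\Phi=\sum_i\varphi_i$.

The costs are *rigid* if the family has one member. Let $\mathcal K$ be the intersection of the sets $\mathcal K(\Phi)$ over the family. The largest ball in $\mathcal K$ centered at the origin has radius
$$L=\min_{\Phi}\min_{\|u\|=1}\Phi^\infty(u)\in(0,\infty].$$
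We measure the estimates $x_i(k)$ by
$$\mathcal E=\limsup_{k\to\infty}\max_i\mathbb E\|x_i(k)-\theta_k\|.$$
All solutions at time $k$ lie within a fixed distance of $\theta_k$. Thus $\mathcal E<\infty$ exactly when the mean distance to the solutions is bounded.

## III. Algorithm and Stability Results

Fix $\alpha\in(0,1)$, $\rho>0$ and a deterministic $z(0)$. The DOT-ADMM recursion of [1] is
$$
\begin{aligned}
x_i(k)&=\arg\min_x\Big\{f_{i,k}(x)-\Big\langle\sum_{j\in\mathcal N_i}z_{ij}(k-1),x\Big\rangle+\frac{\rho\eta_i}2\|x\|^2\Big\},\\
z_{ij}(k)&=z_{ij}(k-1)+\alpha\beta_{ij}(k)\big[2\rho x_j(k)-z_{ij}(k-1)-z_{ji}(k-1)+e_{ij}(k)\big].
\end{aligned}\tag{2}
$$
Here $\beta_{ij}(k)\in\{0,1\}$ indicates that agent $i$ receives a packet from $j$, and $e_{ij}(k)$ collects computation and transmission errors. Both are adapted to a filtration $(\mathcal F_k)$, and $\mathbb E_k$ denotes expectation given $\mathcal F_k$.

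**Assumption 2.** The vector $\beta(k)$ is independent of $\mathcal F_{k-1}$, and $\mathbb E\beta_{ij}(k)=p_{ij}\in(0,1]$.

**Assumption 3.** For some $q>2$, $\mathbb E_{k-1}\|e(k)\|^q$ is bounded by a constant.

Links may be correlated within a step, and errors may depend on the state. The *bias* on a link is $\bar e_{ij}(k)=\mathbb E_{k-1}[\beta_{ij}(k)e_{ij}(k)]/p_{ij}$.

**Definition 1.** The *weights* $w=(w_{ij})$ and the *inertia* $H$ of the network are the minimizer and the value of
$$H=\min\Big\{\sum_{(i,j)}\frac{w_{ij}^2}{p_{ij}}\ :\ w-\mathbf 1\text{ is a real circulation}\Big\}.\tag{3}$$
The *load* at time $k$ is
$$\ell_k=\frac12\sum_{(i,j)}w_{ij}\bar e_{ij}(k)-\frac{\rho H}{2\alpha}(\theta_{k+1}-\theta_k).\tag{4}$$

### A. Stability results

**Theorem 1 (Stability region).** *Let Assumptions 1–3 hold.*

*i) If, almost surely, all $\ell_k$ lie in a fixed compact subset of $\operatorname{int}\mathcal K$, then $\mathcal E<\infty$.*

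*ii) If the costs are rigid and $\ell_k$ equals a constant $\ell$, then for every agent*
$$\frac{x_i(k)-\theta_k}{k}\longrightarrow\frac{2\alpha}{\rho H}\big(\ell-\operatorname{proj}_{\mathcal K}\ell\big)\quad\text{in mean square.}$$

For an error level $\nu$ and a speed $\sigma$, define the *utilization*
$$\lambda=\frac{\|w\|_1\,\nu+(\rho H/\alpha)\,\sigma}{2L}.\tag{5}$$

**Corollary 1 (Exact threshold).** *Let Assumptions 1–3 hold. If $\lambda<1$, then $\mathcal E<\infty$ whenever all biases have norm at most $\nu$. If $\lambda>1$, there are rigid costs from the family, a constant drift of speed $\sigma$, and constant errors of norm at most $\nu$, such that*
$$\frac{\mathbb E\|x_i(k)-\theta_k\|}{k}\to\frac{2\alpha L(\lambda-1)}{\rho H}\quad\text{for all }i.$$

The next assumption describes the regression problems of Section IV.

**Assumption 4.** The costs are rigid. Each $\varphi_i$ has a Lipschitz gradient and differs by a bounded function from the support function of a compact convex set $\mathcal K_i$. Moreover, $\Phi(x)\ge\Phi(0)+c\|x\|^2$ near $0$, so that $\theta_k$ is the unique solution.

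**Theorem 2 (Error below the threshold).** *Let Assumptions 1, 2 and 4 hold. There are $c,C>0$, depending only on the $\varphi_i$, the graph, the probabilities, $\alpha$ and $\rho$, such that for all $\lambda\in(0,1)$:*

*i) if $\|e_{ij}(k)\|\le\nu$ always, then $\mathcal E\le C\lambda/(1-\lambda)$;*

*ii) if the links are independent and some link has $p_{ij}<1$ and $w_{ij}\ne0$, then a constant drift of utilization $\lambda$, with no errors, gives $\mathcal E\ge c\lambda/(1-\lambda)$.*

Since $w_{ij}+w_{ji}=2$, a link as in ii) exists as soon as both directions of one edge are lossy.

**Theorem 3 (Effect of the network).** *Let $\overline p=\max p_{ij}$ and $\underline p=\min p_{ij}$.*

*i) $w=\mathbf 1$ if and only if, around every cycle, the sum of $1/p_{ij}$ is the same in both directions.*

*ii) $\xi\le\|w\|_1\le\xi\min\{n,\sqrt{\overline p/\underline p}\}$.*

*iii) For every integer $N\ge2$ there is a network with $n=2N+1$, $\overline p/\underline p=N^2+3$ and $\|w\|_1=\xi(N+4)/6$.*

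**Proposition 1 (Moments).** *Let Assumptions 1 and 2 hold, with rigid costs, $\theta_k=0$ and $L<\infty$. For every $q\in[1,2)$ and $\nu>0$ there are symmetric errors, i.i.d. over links and time and independent of the losses, such that $\mathbb E\|e_{ij}(k)\|^q\le\nu^q$ and $\mathcal E=\infty$.*

### B. Discussion of the results

*1) Noise threshold and speed limit.* By (5), noise and drift share one budget. Separately, their limits are
$$\nu_c=\frac{2L}{\|w\|_1},\qquad \sigma_c=\frac{2\alpha L}{\rho H}.$$
Lowering $\rho$ raises $\sigma_c$, but no choice of $\alpha$ and $\rho$ changes $\nu_c$.

Theorem 3 i) covers trees, symmetric losses, and pure asynchrony, where $p_{ij}$ depends only on the sender. In these cases $\nu_c=2L/\xi$, and $\sigma_c$ is proportional to the harmonic mean of the $p_{ij}$. By (3), improving a link never lowers $\sigma_c$. It can lower $\nu_c$, as Section V shows.

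*2) Comparison with [1].* In our setting, DOT-ADMM tolerates all bounded disturbances if and only if $L=\infty$, that is, the total cost grows superlinearly. Subregularity is not needed for this. When $L<\infty$, the error is not $O(\nu+\sigma)$ for all $\nu,\sigma$. By Proposition 1, the first-moment condition of [1, Assumption 4] then gives no finite bound for any $\nu>0$. Theorem 2 recovers the linear bound for bounded errors and $\lambda$ bounded away from one.

*3) Scope.* The lower bounds concern DOT-ADMM, not all algorithms. Theorem 2 is sharp in $\lambda$ for a fixed problem and network. We do not treat the borderline cases $\lambda=1$ and $q=2$, constrained costs, or unbounded solution sets.

### C. Proofs of the results

The upper bounds rest on a result for general stochastic operators. Consider
$$z(k)=z(k-1)-B_k\mathsf S_kz(k-1)+\omega_k,\tag{6}$$
where $\mathsf{Id}-\mathsf S_k$ is deterministic and $\alpha$-averaged, and $B_k,\omega_k$ are adapted. The matrix $B_k$ is diagonal with entries in $\{0,1\}$, is independent of $\mathcal F_{k-1}$, and has mean $D\succ0$.

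Let $\mathcal C$ be a subspace such that each $\mathsf S_k$ is invariant under translation by $\mathcal C$. Put $\|z\|_D^2=\langle z,D^{-1}z\rangle$, let $\Pi$ be the orthogonal projection in this norm with kernel $\mathcal C$, and set $d(z)=\|\Pi z\|_D$. The range of $\Pi$ is $D\mathcal C^\perp$. The *force* of the disturbance is
$$y_k=D^{-1}\Pi\,\mathbb E_{k-1}\omega_k\in\mathcal C^\perp.$$
For $\mathcal F_{k-1}$-measurable $z$ and $r$, expanding $\|\Pi z-B_kr+\omega_k\|_D^2$ gives
$$\mathbb E_{k-1}d(z-B_kr+\omega_k)^2\le d(z)^2-2\langle\Pi z,r-y_k\rangle+J_k^2,\tag{7}$$
where $J_k^2=\mathbb E_{k-1}\|B_kr-\omega_k\|_D^2$. Since $\mathbb E_{k-1}\|B_kr\|_D^2=\|r\|^2$, we have $J_k\le\|r\|+C$ whenever $\mathbb E_{k-1}\|\omega_k\|^2$ is bounded.

**Theorem 4.** *Let $q>2$, $\kappa,R>0$ and $\delta\in(0,1]$. Suppose that, almost surely and for all $k$, $\|\mathsf S_k0\|\le R$, $\mathbb E_{k-1}\|\omega_k\|^q\le R$, and*
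$$2\langle z,\mathsf S_kz-y_k\rangle\ge(1+\kappa)\|\mathsf S_kz\|^2+2\delta\,d(z)-R\quad\text{for all }z.\tag{8}$$
*Then $\limsup_k\mathbb E\,d(z(k))\le C/\delta$, where $C$ depends only on $D,q,\kappa,R$.*

*Proof.* See Appendix A. ∎

From now on $\kappa=(1-\alpha)/(2\alpha)$, so that $1/\alpha=1+2\kappa$. To verify (8), it suffices to show
$$2\langle z,\mathsf S_kz-y\rangle\ge(1+\kappa)\|\mathsf S_kz\|^2-R\quad\text{for all }z,\tag{9}$$
for every $y\in\mathcal C^\perp$ with $\|y-y_k\|\le\delta\|D^{-1/2}\|$. Indeed, take $y=y_k+\delta D^{-1}\Pi z/d(z)$, or $y=y_k$ if $d(z)=0$.

The next corollary is a counterpart of [1, Theorem 3] without subregularity. It shows that constant disturbances decide boundedness.

**Corollary 2.** *In (6), let $\mathsf S_k=\mathsf S$ and $\mathcal C=\{0\}$, and let $\mathbb E_{k-1}\|\omega_k\|^q$ be bounded for some $q>2$. If all $y_k$ lie in a fixed compact subset of the interior of $\operatorname{ran}\mathsf S$, then $\mathbb E\|z(k)\|$ is bounded. If $y_k$ is a constant outside the closure of $\operatorname{ran}\mathsf S$, then $\mathbb E\|z(k)\|$ grows at least linearly.*

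*Proof.* In the first case, every $y$ near the compact set equals $\mathsf Sz'$ with $z'$ uniformly bounded. Then (1) and Young's inequality give (9). In the second case, choose $u$ strictly separating $y_k$ from $\operatorname{ran}\mathsf S$. Then $\langle u,D^{-1}\mathbb Ez(k)\rangle$ increases by at least a positive constant at each step. ∎

We now write (2) in the form (6). Set
$$\tilde x_i(k)=x_i(k)-\theta_k,\qquad \tilde z_{ij}(k)=z_{ij}(k)-\rho\theta_{k+1}.$$
For a tuple $(\varphi_i)$ and a vector $z$, define $x$, $g$ and $r=\mathsf Sz$ by
$$g_i=\sum_{j\in\mathcal N_i}z_{ij}-\rho\eta_ix_i,\qquad r_{ij}=\alpha(z_{ij}+z_{ji}-2\rho x_j),\tag{10}$$
together with $g_i\in\partial\varphi_i(x_i)$. The operator $\mathsf{Id}-\mathsf S$ is $\alpha$-averaged [2]. The sequence $\tilde z$ satisfies (6), with $B_k=\operatorname{diag}(\beta_{ij}(k)I_m)$ and
$$(\omega_k)_{ij}=\alpha\beta_{ij}(k)e_{ij}(k)-\rho(\theta_{k+1}-\theta_k).$$

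Let $\mathcal C$ be the space of $\mathbb R^m$-valued circulations. Adding one to $z$ changes neither $x$ nor $r$. In particular, $x$ is a Lipschitz function of $\Pi z$. From (10),
$$r\in\mathcal C^\perp,\qquad\sum_{(i,j)}r_{ij}=2\alpha\sum_ig_i,\qquad 2\langle z,r\rangle=\tfrac1\alpha\|r\|^2+4\alpha\rho\langle x,g\rangle.\tag{11}$$
The last identity follows from $\|z-r/\alpha\|^2=\sum_{(i,j)}\|2\rho x_j-z_{ji}\|^2=\|z\|^2-4\rho\langle x,g\rangle$.

Optimality in (3) says that $(w_{ij}/p_{ij})$ is orthogonal to circulations. Hence $\sum w_{ij}/p_{ij}=H$ and $\Pi(\mathbf 1\otimes v)=w\otimes v$. Because $y_k\in\mathcal C^\perp$,
$$\sum_{(i,j)}(y_k)_{ij}=\sum_{(i,j)}w_{ij}(y_k)_{ij}=\sum_{(i,j)}\frac{w_{ij}}{p_{ij}}\mathbb E_{k-1}(\omega_k)_{ij}=2\alpha\ell_k.\tag{12}$$

**Lemma 1.** *For every $M>0$ there are $M'$ and $C$, depending only on $M$, $\alpha$, $\rho$ and the graph, with the following property. Let $y\in\mathcal C^\perp$ and $\bar g=(\bar g_i)$ have norm at most $M$ and satisfy $\sum y_{ij}=2\alpha\sum_i\bar g_i$. Then $\mathsf S$ and $y$ satisfy (9) with*
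$$R=C+4\alpha\rho\sum_i\Big(\varphi_i^*(\bar g_i)+\max_{\|v\|\le M'}\varphi_i(v)\Big).$$

*Proof.* Regard (10) as a linear map $(z,x)\mapsto(r,g)$. Since $r_{ij}-r_{ji}=2\alpha\rho(x_i-x_j)$ and the graph is connected, its kernel is
$$\{(\rho\mathbf 1\otimes v+z',\ \mathbf 1\otimes v):\ v\in\mathbb R^m,\ z'\in\mathcal C\}.\tag{13}$$
The linear functional $\langle z,y\rangle-2\alpha\rho\langle x,\bar g\rangle$ vanishes on (13). Its absolute value is therefore at most $C_0(\|r\|+\sum_i\|g_i\|)$, where $C_0$ depends only on $M,\alpha,\rho$ and the graph. By (11),
$$2\langle z,r-y\rangle\ge\tfrac1\alpha\|r\|^2-2C_0\|r\|+\sum_i\big(4\alpha\rho\langle x_i,g_i-\bar g_i\rangle-2C_0\|g_i\|\big).$$
For every $v$, the subgradient inequality and the definition of $\varphi_i^*$ give
$$\langle x_i,g_i-\bar g_i\rangle\ge\langle g_i,v\rangle-\varphi_i(v)-\varphi_i^*(\bar g_i).$$
Take $v$ of norm $M'=C_0/(2\alpha\rho)$ in the direction of $g_i$, and use $2C_0\|r\|\le\kappa\|r\|^2+C_0^2/\kappa$. ∎

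#### 1) Proof of Theorem 1

*i)* A small neighborhood of the compact set lies in a polytope with vertices in $\operatorname{int}\mathcal K$. For each member of the family, each vertex is a sum $\sum_i\bar g_i$ with all $\varphi_i^*(\bar g_i)$ finite. By convexity, every point of the polytope has such a decomposition, with $\|\bar g\|$ and $\varphi_i^*(\bar g_i)$ uniformly bounded above.

The forces $y_k$ are bounded. By (12) and Lemma 1, inequality (9) holds uniformly for all $y\in\mathcal C^\perp$ close to $y_k$. Theorem 4 bounds $\mathbb E\,d(\tilde z(k))$, and hence $\mathcal E$.

*ii)* Put $\ell^\circ=\operatorname{proj}_{\mathcal K}\ell$, $v=2\alpha(\ell-\ell^\circ)/(\rho H)$ and $z^\circ(k)=\tilde z(k)-\rho k\mathbf 1\otimes v$. Then
$$z^\circ(k)=z^\circ(k-1)-B_kr+\omega_k-\rho\mathbf 1\otimes v,\qquad r=\mathsf S\tilde z(k-1).$$
The new disturbance has a bounded force $y_k^\circ$, whose blocks sum to $2\alpha\ell^\circ$. Since $\sum_ig_i\in\mathcal K$ and $v$ is normal to $\mathcal K$ at $\ell^\circ$, (11) gives
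$$\langle\mathbf 1\otimes v,r-y_k^\circ\rangle=2\alpha\Big\langle v,\sum_ig_i-\ell^\circ\Big\rangle\le0.$$
For $\varepsilon\in(0,1)$ we have $(1-\varepsilon)\ell^\circ\in\operatorname{int}\mathcal K$, so Lemma 1 applies to $(1-\varepsilon)y_k^\circ$. Using $r-y_k^\circ\in\mathcal C^\perp$, and evaluating the states at time $k-1$,
$$2\langle\Pi z^\circ,r-y_k^\circ\rangle\ge2\langle\tilde z,r-y_k^\circ\rangle\ge(1+\kappa)\|r\|^2-C_\varepsilon-C\varepsilon\,d(\tilde z),$$
with $C$ independent of $\varepsilon$. By (7), $V_k=\mathbb E\,d(z^\circ(k))^2$ satisfies
$$V_k\le V_{k-1}+C\varepsilon\big(\sqrt{V_{k-1}}+k\big)+C_\varepsilon.$$
Thus $U_T=\max_{k\le T}\sqrt{V_k}$ obeys $U_T^2\le V_0+C\varepsilon T(U_T+T)+C_\varepsilon T$. As $\varepsilon$ is arbitrary, $U_T=o(T)$.

Since $x$ is Lipschitz in $\Pi z$, it remains to evaluate $x_i$ at $z=\rho k\mathbf 1\otimes v$. There, $x_i$ minimizes $\varphi_i+\frac{\rho\eta_i}2\|\cdot-kv\|^2$. We have $\Phi^\infty(v)=\langle v,\ell^\circ\rangle<\infty$, and every $\varphi_j$ has an affine minorant, so $\varphi_i(kv)\le Ck$. Therefore
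$$\tfrac{\rho\eta_i}2\|x_i-kv\|^2\le\varphi_i(kv)-\varphi_i(x_i)\le C(k+\|x_i-kv\|).$$
Hence $x_i=kv+O(\sqrt k)$, which proves the claim. ∎

#### 2) Proof of Corollary 1

By (4), $\|\ell_k\|\le\frac12\|w\|_1\nu+\frac{\rho H}{2\alpha}\sigma$, which is less than $L$ if $\lambda<1$. Theorem 1 i) then applies.

If $\lambda>1$, choose a member of the family and a unit vector $u$ with $\Phi^\infty(u)=L$. Set $e_{ij}=\nu\operatorname{sign}(w_{ij})u$ and $\theta_k=-\sigma ku$. The load is $\lambda Lu$, and its projection onto $\mathcal K(\Phi)$ is $Lu$. Theorem 1 ii) gives the limit. ∎

#### 3) Proof of Theorem 2

We prove i) here. Part ii) and Proposition 1 are proved in Appendix B, and Theorem 3 in Section V and Appendix C.

Under Assumption 4, $\mathcal K=\sum_i\mathcal K_i$ and $\varphi_i^*$ is bounded on $\mathcal K_i$. So $R$ in Lemma 1 is uniform over all loads in $\mathcal K$. The ball of radius $(1-\lambda)L$ around $\ell_k$ lies in $\mathcal K$. Theorem 4 with $\delta=c(1-\lambda)$ gives
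$$\limsup_k\mathbb E\,d(\tilde z(k))\le C/(1-\lambda).\tag{14}$$
This proves i) for $\lambda$ bounded away from zero.

For small $\lambda$, let $t=\nu+\sigma\le C\lambda$ and rescale the costs:
$$\varphi_i^t(x)=t^{-2}\big(\varphi_i(tx)-\varphi_i(0)-t\langle\nabla\varphi_i(0),x\rangle\big).$$
Since $\sum_i\nabla\varphi_i(0)=0$, there is $z^\star$ with $z^\star_{ij}=-z^\star_{ji}$ and $\sum_jz^\star_{ij}=\nabla\varphi_i(0)$. The sequence $(\tilde z-z^\star)/t$ satisfies (6) for the costs $\varphi_i^t$. Its estimates are $\tilde x/t$, its disturbances are bounded uniformly in $t$, and $\mathsf S0=0$.

We have $0\le\varphi_i^t(x)\le C\|x\|^2$, and $\sum_i\varphi_i^t(x)\ge c\|x\|^2$ on a ball of radius $c/t$. Hence, for $\ell$ in a fixed ball and $t$ small, $\sum_i\varphi_i^t-\langle\ell,\cdot\rangle$ has a minimizer $\bar x$ of bounded norm. The vectors $\bar g_i=\nabla\varphi_i^t(\bar x)$ are bounded, sum to $\ell$, and satisfy $(\varphi_i^t)^*(\bar g_i)\le\langle\bar g_i,\bar x\rangle\le C$. Lemma 1 and Theorem 4 with $\delta=1$ now give $\mathcal E/t\le C$. ∎

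## IV. Tutorial Examples: Huber and Logistic Regression

Let agent $i$ hold data $(a_{i,h},b_{i,h})$, and let its cost be the sum of its losses.

### A. Robust linear regression

Take the Huber loss with parameter $\tau$, applied to $a_{i,h}^\top x-b_{i,h}$. Responses that drift as $b_{i,h}+a_{i,h}^\top\theta_k$ give rigid costs. Each loss differs from $\tau|a_{i,h}^\top x|$ by a bounded function. Hence $\mathcal K$ is a zonotope:
$$\mathcal K=\sum_{i,h}[-\tau,\tau]\,a_{i,h},\qquad L=\tau\min_{\|u\|=1}\sum_{i,h}|a_{i,h}^\top u|.$$
Suppose that the minimizer is unique, and move it to the origin. Near the origin, $\Phi-\Phi(0)$ is positively homogeneous of degree two and vanishes only at $0$. Thus Assumption 4 holds.

### B. Logistic regression

The loss $\log(1+\exp(-b_{i,h}a_{i,h}^\top x))$ is within $\log2$ of $\max\{0,-b_{i,h}a_{i,h}^\top x\}$. Therefore
$$\mathcal K=\sum_{i,h}[-1,0]\,b_{i,h}a_{i,h},\qquad L=\min_{\|u\|=1}\sum_{i,h}\max\{0,-b_{i,h}a_{i,h}^\top u\}.$$
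If $L>0$, the Hessian of $\Phi$ is positive definite, and Assumption 4 holds after a translation. Here $L$ is the perceptron loss of the best unit-norm classifier, so nearly separable data tolerate very little bias.

### C. Failure of global subregularity

In both examples, suppose $L>0$ and take $z=\rho t\mathbf 1\otimes u$ with $u\ne0$. The gradients $g_i=\rho\eta_i(tu-x_i)$ are bounded, so $r_{ij}=2\alpha\rho(tu-x_j)$ is bounded as $t\to\infty$. The distance from $z$ to the fixed points tends to infinity, because $x$ is Lipschitz in $z$ and the solution set is bounded.

Thus [1, Propositions 3 and 4] fail for these data, and so does the criterion [1, Proposition 1] from which they are derived. The experiments of [1] include a quadratic regularizer, which makes $L=\infty$ and removes the threshold.

## V. A Network Solved in Closed Form

We prove Theorem 3 iii). Join two hubs by one *long* path of $N$ edges and by $N$ *short* paths of two edges each, without self-loops. Then $n=2N+1$ and $\xi=6N$. On the short paths, give probability $1/\chi$ to the links pointing toward the second hub, where $\chi=N^2+3$. All other links are reliable.

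The minimizer of (3) is unique, so it treats all short paths alike. For some $a$, their lossy links have weight $1-a$ and their reliable links have weight $1+a$. Conservation of flow gives weights $1\pm Na$ on the long path. The objective is
$$2N\big[\chi(1-a)^2+(1+a)^2+1+N^2a^2\big],$$
which is minimized at $a=(\chi-1)/(\chi+1+N^2)=1/2$. Hence $\|w\|_1=4N+N^2=\xi(N+4)/6$. ∎

Compare this with the same graph when *every* link has probability $1/\chi$, where $w=\mathbf 1$. Making two thirds of the links perfect has divided the noise threshold by $(N+4)/6$. For example, take $N=20$, static costs with $L<\infty$, and errors bounded by $L/100$. The uniformly poor network has $\nu_c=L/60$ and keeps the mean error bounded. The improved network has $\nu_c=L/240$, and constant errors can drive every agent to infinity.

## VI. Conclusions

For real-valued convex costs with a coercive sum, the robustness of DOT-ADMM is decided by the gradient range of the total cost and by one minimum-energy flow on the network. For Huber and logistic regression with a unique solution, the linear error bound must be replaced by $\lambda/(1-\lambda)$, and tracking can fail once $\lambda>1$. The borderline cases and the extension to constrained costs remain open.

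## Appendix A: Proof of Theorem 4

Write $\zeta_k=d(z(k))$, $\zeta=\zeta_{k-1}$, $\Delta=\zeta_k-\zeta$ and $r=\mathsf S_kz(k-1)$. Unlike in [18], the increments need not have uniformly bounded moments. The slack $\kappa$ in (8) compensates for this.

*[Second moment]* Apply (8) at $\Pi z(k-1)$ and insert it in (7). Since $(1+\kappa/2)J_k^2\le(1+\kappa)\|r\|^2+C$,
$$\mathbb E_{k-1}\zeta_k^2-\zeta^2+\tfrac\kappa2J_k^2\le-2\delta\zeta+C.\tag{15}$$
As $\mathbb E_{k-1}\Delta^2\le J_k^2$, it follows that
$$2\zeta\,\mathbb E_{k-1}\Delta+\big(1+\tfrac\kappa2\big)\mathbb E_{k-1}\Delta^2\le-2\delta\zeta+C.\tag{16}$$

*[A slightly higher moment]* From $\|r\|\le2\zeta+R$ we get $|\Delta|\le C_1\max\{\zeta,Z\}$, where $Z=1+\|\omega_k\|$. Choose $s\in(2,q]$ with $(s-1)(1+C_1)^{s-2}\le1+\kappa/2$. By Taylor's formula,
$$\zeta_k^s\le\zeta^s+s\zeta^{s-1}\Delta+\tfrac{s(s-1)}2(\zeta+|\Delta|)^{s-2}\Delta^2.$$
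The last term is at most $\frac s2(1+\frac\kappa2)\zeta^{s-2}\Delta^2$ if $Z\le\zeta$, and at most $CZ^s$ otherwise. By (16),
$$\mathbb E_{k-1}\zeta_k^s\le\zeta^s-s\delta\zeta^{s-1}+C\zeta^{s-2}+C\le\zeta^s-(s-1)\delta\zeta^{s-1}+C\delta^{2-s}.\tag{17}$$

*[Bound at a fixed time]* For $\Lambda>0$ define
$$\psi_\Lambda(\zeta)=\begin{cases}\Lambda^{1-s}\zeta^s,&\zeta\le\Lambda,\\ s\zeta-(s-1)\Lambda,&\zeta>\Lambda.\end{cases}$$
This is a concave function of $\zeta^s$, with slope $\max\{\zeta,\Lambda\}^{1-s}$. Hence (17) gives
$$\mathbb E_{k-1}\psi_\Lambda(\zeta_k)\le\psi_\Lambda(\zeta)-(s-1)\delta\min\{\zeta/\Lambda,1\}^{s-1}+C\delta^{2-s}\Lambda^{1-s}.$$
Moreover, $-\partial_\Lambda\psi_\Lambda(\zeta)=(s-1)\min\{\zeta/\Lambda,1\}^s$ is nonincreasing in $\Lambda$. Therefore
$$\mathbb E_{k-1}\psi_\Lambda(\zeta_k)\le\psi_{\Lambda+\delta}(\zeta_{k-1})+C\delta^{2-s}\Lambda^{1-s}.$$
Iterate backward from time $T$, starting with $\Lambda=1/\delta$. Using $\zeta\le\Lambda+\psi_\Lambda(\zeta)$, we obtain
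$$\mathbb E\zeta_T\le\frac1\delta+\psi_{1/\delta+\delta T}(\zeta_0)+C\delta^{2-s}\sum_{j\ge0}\Big(\frac1\delta+\delta j\Big)^{1-s}.$$
The middle term tends to zero. The last term is at most $C/\delta$, because $s>2$. ∎

## Appendix B: Proofs of Theorem 2 ii) and Proposition 1

In both statements the costs are rigid and $L<\infty$. Fix a unit vector $u$ with $\Phi^\infty(u)=L$. Then $\langle u,g_i\rangle\le\varphi_i^\infty(u)<\infty$, and these bounds sum to $L$. Let $r(k)=\mathsf S\tilde z(k-1)$, let $g(k)$ be the corresponding subgradients, and define
$$Y_k=\sum_{(i,j)}\frac{w_{ij}}{p_{ij}}\langle u,\tilde z_{ij}(k)\rangle.$$
By (11) and (12),
$$\mathbb E_{k-1}(Y_k-Y_{k-1})=2\alpha\Big\langle u,\ell_k-\sum_ig_i(k)\Big\rangle\ge-2\alpha\big(L-\langle u,\ell_k\rangle\big).\tag{18}$$

**Lemma 2.** *If $\mathbb E\|\omega_k\|$ is bounded, then $\limsup_k\mathbb E(|Y_k|+\|r(k)\|)\le C(1+\mathcal E)$.*

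*Proof.* In one step, $\tilde z_{ij}+\tilde z_{ji}$ is multiplied by $1-\alpha(\beta_{ij}+\beta_{ji})$ and receives a term of mean norm at most $C(1+\mathbb E\|\tilde x(k)\|)$. The multiplier is independent of the past, and its mean absolute value is at most a constant below one. By (10), this bounds $\mathbb E\|r(k)\|$ as claimed.

Each $\langle u,g_i\rangle$ is bounded above, and by (11) their sum is $O(\|r\|)$. Hence $|\langle u,g_i\rangle|\le C(1+\|r\|)$. Finally, $Y_{k-1}-\rho H\langle u,\tilde x_1(k)\rangle$ is a linear functional of the $u$-components of $(\tilde z,\tilde x)$ that vanishes on (13). Its absolute value is thus at most $C(\|r\|+\sum_i|\langle u,g_i\rangle|)$. ∎

*[Theorem 2 ii)]* Take no errors and $\theta_k=-\sigma ku$, with $\sigma=\lambda\sigma_c$. The load is $\lambda Lu$, and the force is the constant $y_{ij}=\rho\sigma w_{ij}u/p_{ij}$. Put $\varepsilon=1-\lambda$. Since $r(t)\in\mathcal C^\perp$,
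$$\Pi\,\mathbb E\big(\tilde z(t)-\tilde z(t-1)\big)=D\big(y-\mathbb Er(t)\big).$$
By (14), for all large $k$ and all $T$,
$$\Big\|\sum_{t=k+1}^{k+T}\mathbb Er(t)-Ty\Big\|\le C/\varepsilon.\tag{19}$$
In particular, the time average of $\mathbb E\sum_ig_i(t)$ tends to $\lambda Lu$. The gradients are Lipschitz and sum to zero at the origin, so $\mathcal E\ge c\lambda$. It remains to show $\mathcal E\ge c/\varepsilon$ for small $\varepsilon$.

On a window $(k,k+T]$, the martingale part of $Y_{k+T}-Y_k$ is
$$M=-\sum_t\sum_{(i,j)}\frac{w_{ij}}{p_{ij}}\big(\beta_{ij}(t)-p_{ij}\big)\langle u,r_{ij}(t)\rangle.$$
By Cauchy–Schwarz, its increments have conditional variance at most $HJ_t^2$. Summing (15) shows that the long-run average of $\mathbb EJ_t^2$ is bounded independently of $\varepsilon$. So, for each $T$, there are arbitrarily late windows with $\mathbb EM^2\le CT$. Take such a window, late enough for (19) to hold.

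Let $(i,j)$ be a link with $p_{ij}<1$ and $w_{ij}\ne0$, and put $G=\sum_t(\beta_{ij}(t)-p_{ij})$. Independence of the links and (19) give
$$|\mathbb E[MG]|=|w_{ij}|(1-p_{ij})\Big|\sum_t\mathbb E\langle u,r_{ij}(t)\rangle\Big|\ge cT,$$
provided $\varepsilon\le1/2$ and $T\ge C/\varepsilon$. Also $\mathbb EG^4\le3T^2$. Hölder's inequality
$$\mathbb E|MG|\le(\mathbb E|M|)^{1/2}(\mathbb EM^2)^{1/4}(\mathbb EG^4)^{1/4}$$
therefore yields $\mathbb EM_+=\frac12\mathbb E|M|\ge c_1\sqrt T$.

By (18), $Y_{k+T}-Y_k\ge M-2\alpha L\varepsilon T$. Taking positive parts,
$$\mathbb E|Y_{k+T}|+\mathbb E|Y_k|\ge c_1\sqrt T-2\alpha L\varepsilon T.$$
For small $\varepsilon$, the choice $T=\lfloor(c_1/(4\alpha L\varepsilon))^2\rfloor$ is admissible and makes the right side at least $c/\varepsilon$. Lemma 2 completes the proof. ∎

*[Proposition 1]* Choose $a\in(q,2)$. Let $e_{ij}(k)=X_{ij}(k)u$, where the $X_{ij}(k)$ are i.i.d., symmetric and independent of the losses. Choose their law so that $\mathbb E|X|^q\le\nu^q$ and $\mathbb P(X>t)=ct^{-a}$ for large $t$. The load is zero, so $Y_k+2\alpha Lk$ is a submartingale by (18).

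Suppose $\mathcal E<\infty$. By Lemma 2, $\mathbb E|Y_k|$ and $\mathbb E\|r(k)\|$ are bounded. Fix a link with $w_{ij}>0$, and choose $\Gamma$ with $\alpha w_{ij}\Gamma/p_{ij}=2\alpha L+1$. For a large $T$, let
$$A_t=\{\beta_{ij}(t)=1,\ X_{ij}(t)>\Gamma T\},$$
and let $t^*$ be the first $t$ for which $A_t$ occurs. Then $\pi:=\mathbb P(A_t)=cT^{-a}$, and $\mathbb P(t^*=t)\ge\pi/2$ for $t\le T$.

On $A_t$,
$$Y_t\ge(2\alpha L+1)T-|Y_{t-1}|-C\|r(t)\|-C\sum_{(i',j')\ne(i,j)}|X_{i'j'}(t)|.$$
The subtracted terms are independent of $A_t$ and have bounded mean. By the submartingale property,
$$\mathbb E[Y_T;\,t^*=t]\ge T\,\mathbb P(t^*=t)-C\pi.$$
Summing over $t\le T$ gives $\mathbb E|Y_T|\ge T\pi(T/2-C)$. This tends to infinity because $a<2$, which is a contradiction. ∎

## Appendix C: Proof of Theorem 3 i) and ii)

*i)* The vector $\mathbf 1$ solves (3) exactly when $(1/p_{ij})$ is orthogonal to all circulations. Unit flows around cycles span the circulations, which gives the stated condition.

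*ii)* First, $\|w\|_1\ge\sum w_{ij}=\xi$. Next, $H\le\xi/\underline p$ because $\mathbf 1$ is feasible in (3). By Cauchy–Schwarz,
$$\|w\|_1^2\le H\sum p_{ij}\le\xi^2\,\overline p/\underline p.$$

For the bound $n\xi$, orient each of the at most $\xi/2$ edges that are not loops. Loops have weight one. For an oriented edge $e=(i,j)$, write $w_{ij}=1+c_e$ and $w_{ji}=1-c_e$, and set
$$R_e=\frac1{p_{ij}}+\frac1{p_{ji}},\qquad t_e=\frac{1/p_{ji}-1/p_{ij}}{R_e}\in(-1,1).$$
Up to a constant, the objective of (3) is $\sum_eR_e(t_e-c_e)^2$. At the optimum, $(R_e(t_e-c_e))_e$ is orthogonal to circulations, so it consists of potential differences. Thus $t-c$ is an electrical flow, and it has no directed cycle.

This flow has the same divergence as $t$. It therefore decomposes into paths of total value at most $\sum_e|t_e|\le\xi/2$, each with at most $n-1$ edges. Since
$$|w_{ij}|+|w_{ji}|=2\max\{1,|c_e|\}\le2+2|t_e-c_e|,$$
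summing over the edges gives $\|w\|_1\le\xi+(n-1)\xi=n\xi$. ∎
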